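# Second-Order Cost Estimates for the Discrete Recursive Method in Nondegenerate Stochastic Control with a Strongly Convex Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete recursive method of Hu and Jiang for stochastic optimal control problems (SOCPs). Its cost is known to converge with order one if the optimal feedback and the numerical solution are smooth. We assume bounded, sufficiently smooth data, a compact convex control set, a uniformly elliptic diffusion that may depend on the control, and a Bellman Hamiltonian that is strongly convex in the control along the value function. The constraint may be active, and nothing is assumed about the numerical solution. We prove that the scheme is uniquely solvable for small time steps and that its feedback is optimal to second order in two senses. Applied to the current state, it is within $O(\Delta t^2)$ of the optimal cost. Held between grid times, it is within $O(\Delta t^2)$ of the best piecewise constant control. Both orders are sharp, and we identify the exact first-order cost of holding. For degenerate diffusions with a smooth value function, we prove first-order convergence for every Borel solution of the scheme.

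## 1 Introduction

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. The state and the cost are given by

$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1.1}$$

$$J(u)=\mathbb E\Big[\int_0^Tf(t,X_t,u_t)\,dt+h(X_T)\Big].\tag{1.2}$$

Admissible controls are progressively measurable and take values in a nonempty compact convex set $U\subset\mathbb R^m$. The SOCP asks for an admissible minimizer $u^*$ of $J$.

Let $\tau=\Delta t=T/N$ and $t_i=i\tau$. A feedback method computes maps $\phi_i^N:\mathbb R^n\to U$. They can be inserted in (1.1) in two ways:

$$u^N_t=\phi_i^N(X^N_{t_i}),\qquad \hat u^N_t=\phi_i^N(\hat X^N_t),\qquad t\in[t_i,t_{i+1}),\tag{1.3}$$

where $X^N$ and $\hat X^N$ are the resulting states. The first control belongs to the class $\mathcal U^N$ of admissible controls that are constant on each $[t_i,t_{i+1})$. The second uses the same maps but observes the current state.

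Much of the literature concerns the restriction to $\mathcal U^N$. For Lipschitz data, Krylov [12] obtained order $1/6$. Jakobsen, Picarelli and Reisinger [8] improved this to $1/4$, and to $1$ under additional smoothness. In a mean field setting, Reisinger et al. [15] proved order $1/2$ for linear-convex drift control, and order $1$ when the value functions of the discretized problems are assumed regular. Among methods based on the stochastic maximum principle, Gong et al. [6] proved order one for deterministic controls. Fu, Zhao and Zhou [5] designed a second-order feedback scheme and demonstrated its order numerically. Recently, Zhong and Ouyang [17] found the leading cost of holding actions, together with second-order policy bounds, for jump processes with finitely many states.

Our starting point is the work of Hu and Jiang [7]. They derived a backward recursion, Scheme 3.4 below, from a discrete maximum principle and proved $|J(u^N)-J(u^*)|\le C\tau$ [7, Theorem 4.4]. Their theorem assumes that the computed feedbacks, the computed adjoint functions and the best piecewise constant feedbacks exist, lie in $C_b^4$, and satisfy a monotonicity condition. It also requires more than four space derivatives of the optimal feedback $\phi^*$. However, $\phi^*$ typically has a corner where the constraint becomes active.

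Our main result, Theorem 4.2, concerns the same scheme. We assume bounded smooth data, uniform ellipticity, and strong convexity of the Bellman Hamiltonian in $u$; see (A1)–(A3). The last condition is automatic if $b$ and $\sigma\sigma^\top$ are affine in $u$ and $f$ is uniformly strongly convex in $u$. For small $\tau$ the scheme then has a unique solution, and

$$J(\hat u^N)-J(u^*)\le C\tau^2,\qquad J(u^N)-\inf_{\mathcal U^N}J\le C\tau^2,\qquad J(u^N)-J(u^*)=\kappa\tau+o(\tau).$$

The constant $\kappa$ is explicit, and it is positive exactly when $\phi^*$ depends on $x$. Thus the first-order error in [7] comes entirely from holding the control, and it disappears when the same maps are applied to the current state. The second estimate doubles the order of the recursive approximation error in [7, Theorem 4.9]. We know of no earlier second-order bound of either kind for controlled diffusion with active constraints.

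Theorem 4.3 treats degenerate diffusions with a smooth value function. There we prove only order one, but again without regularity assumptions on the numerical solution. Our hypotheses are not formally weaker than those of [7], since we take $U$ compact and the coefficients bounded, and impose monotonicity on all of $U$. They do, however, involve only the continuous problem.

The main difficulty is that the control depends on a discrete derivative of the adjoint function, while active constraints limit the smoothness of the value function. We handle it with a maximal regularity estimate for the Euler transition operator. Such estimates are known for other time discretizations [9], and comparison with continuous time is also used to prove one in [2]. Comparing the numerical solution with a corrected approximate solution goes back to Strang [16]. Our three cost estimates have finite-state analogues in [17], where spatial regularity plays no role.

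Section 2 collects known estimates. Section 3 treats the value function and one step of the scheme. Section 4 states and proves the main theorems, and Section 5 gives two examples.

## 2 Preliminaries

Throughout, $\tau\le1$. Constants $C$, including those implicit in $O(\cdot)$, are independent of $N$, the time index, the point and the control. They may depend on an exponent $p<\infty$. Our notation is as follows.

- $A:B=\operatorname{tr}(A^\top B)$, and $B_\delta(z)$ is the ball with radius $\delta$ and center $z$.
- $C_b^k$: functions of $x$ with bounded continuous derivatives of orders $0,\dots,k$.
- $C_b^{k,2k}$: functions $g(t,x)$ with $\partial_t^l\partial_x^jg$ bounded and continuous for $0\le 2l+j\le2k$.
- $\|g\|_{p,k}=\sup_z\|g\|_{L^p([t_k,T]\times B_1(z))}$ and $\|g\|_p=\|g\|_{p,0}$. A sequence $(g_i)$ of functions of $x$ is identified with the function equal to $g_i$ on $[t_i,t_{i+1})$.
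- $\mathcal W_p$: functions with $\|w\|_{\mathcal W_p}=\|w\|_p+\|w_t\|_p+\|w_x\|_p+\|w_{xx}\|_p<\infty$. We fix Borel versions of weak derivatives.
- $\gamma_A$: the centered Gaussian density with covariance $A$. We write $\gamma_s=\gamma_{sI}$ and $G_Ag=\gamma_A*g$.

For $C^{-1}I\le A\le CI$, $|\beta|\le C$, $0<s\le T$ and symmetric $A'$, we have

$$|\partial_y^j\gamma_{sA}(y-s\beta)|\le C_js^{-j/2}\gamma_{Cs}(y),\qquad \frac{d}{d\theta}\gamma_{A+\theta A'}\Big|_{\theta=0}=\frac12A':\partial_y^2\gamma_A.\tag{2.1}$$

**Lemma 2.1.** *Let $A(t,x)\ge\lambda I$, with $\lambda>0$, be symmetric, bounded, Borel, and uniformly continuous in $x$ uniformly in $t$. Let $\beta$ be bounded and Borel, and let $1<p<\infty$. For $g\in L^p([0,T]\times\mathbb R^n)$, the problem*

$$w_t+\tfrac12A:w_{xx}+\beta\cdot w_x+g=0,\qquad w(T,\cdot)=0,$$

*has a unique solution in $W_p^{1,2}$, with norm at most $C\|g\|_{L^p}$. Here $C$ depends only on $n,p,T,\lambda$, the bounds and the modulus of continuity. The same holds with $\|\cdot\|_p$ and $\mathcal W_p$ in place of $L^p$ and $W_p^{1,2}$.*

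The first statement is proved in [13], also with a bounded zero-order term. The second follows by applying it to $w\exp(-\sqrt{1+|x-z|^2})$ for each $z$. Terminal data in $C_b^2$ are handled by subtraction. We also use the parabolic embedding [14, Chapter II]: if $p>n+2$ and $w\in\mathcal W_p$, then $w$ and $w_x$ are bounded and continuous, and $w$ is uniformly $1/2$-Hölder in $t$.

**Lemma 2.2.** *Let $X$ be an Itô process starting at a point, with bounded drift and bounded, uniformly elliptic diffusion matrix. For $p\ge2n+2$,*

$$\mathbb E\int_0^T|g(t,X_t)|\,dt\le C\|g\|_p,$$

*where $C$ depends only on $n,p,T$ and these bounds. Moreover, Itô's formula holds for functions in $\mathcal W_p$.*

These are Krylov's estimate and the Itô–Krylov formula [10, Chapter 2]. The estimate is stated there with the $L^{n+1}$ norm. To obtain our form, cover $\mathbb R^n$ by a lattice of unit balls, use the Cauchy–Schwarz inequality on each ball, and sum using the Gaussian tail of $\sup_t|X_t-X_0|$.

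**Lemma 2.3.** *Consider a diffusion whose drift and uniformly elliptic diffusion matrix $A$ are bounded, Lipschitz in $x$ and $1/2$-Hölder in $t$. It has a positive transition density $\pi$, and*

$$|\pi(t,x;s,y)-\gamma_{(s-t)A(t,x)}(y-x)|\le C\sqrt{s-t}\;\gamma_{C(s-t)}(y-x).$$

For positivity see [1, 4]. The estimate is the remainder bound in the parametrix expansion [4, Chapter 1], whose correction kernel is at most $C(s-t)^{-1/2}\gamma_{C(s-t)}$ for such coefficients. By (2.1), moving the freezing point from $(s,y)$ to $(t,x)$ causes an error within the stated bound.

## 3 The discrete recursive method

The coefficients are defined for $u$ in a neighborhood of $U$. Put $a=\sigma\sigma^\top$, $L^u=\frac12a(t,x,u):\partial_x^2+b(t,x,u)\cdot\partial_x$, and

$$H(t,x,P,Q,u)=P\cdot b(t,x,u)+Q:\sigma(t,x,u)+f(t,x,u).$$

Our conditions on the data are the following.

**(A1)** For $\varphi=b,\sigma,f$, the functions $\partial_t^l\partial_x^j\partial_u^k\varphi$ with $0\le2l+j\le2$ and $k=0,1$, as well as $\varphi_{uu}$, are bounded and continuous. Moreover, $h\in C_b^4$.

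**(A2)** $a\ge\lambda I$ for some $\lambda>0$.

Under (A1)–(A2), the Bellman equation

$$V_t+\min_{u\in U}(L^uV+f)=0,\qquad V(T,\cdot)=h,\tag{3.1}$$

has a solution $V\in C_b^{1,2}$ whose derivatives $V_t,V_x,V_{xx}$ are uniformly Hölder continuous on $[0,T]\times\mathbb R^n$. This is the Evans–Krylov theorem [11, Section 6.4]; see also [3, Section IV.4].

### 3.1 The Bellman gap and the value function

Given a solution $V\in C_b^{1,2}$ of (3.1), define $\Gamma(t,x,u)=V_t+L^uV+f$. Then $\Gamma\ge0$, $\min_u\Gamma=0$, and

$$\Gamma_u(t,x,u)=H_u\big(t,x,V_x,V_{xx}\sigma(t,x,u),u\big).\tag{3.2}$$

Itô's formula gives the classical verification identity

$$J(u)-V(0,x_0)=\mathbb E\int_0^T\Gamma(t,X_t,u_t)\,dt.\tag{3.3}$$

The following condition replaces the monotonicity assumption of [7].

**(A3)** There is $c_0>0$ such that $\langle\Gamma_u(t,x,u)-\Gamma_u(t,x,v),u-v\rangle\ge c_0|u-v|^2$ for all $(t,x)$ and all $u,v\in U$.

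If $b$ and $a$ are affine in $u$ and $f_{uu}\ge c_0I$, then (A3) holds whatever $V$ is. Under (A3), let $\phi^*(t,x)$ be the unique minimizer of $\Gamma(t,x,\cdot)$ on $U$. We write $\phi_i^*=\phi^*(t_i,\cdot)$, and $b^*,a^*,L^*$ for $b,a,L^u$ evaluated at $u=\phi^*(t,x)$.

**Lemma 3.1.** *Suppose (A3) holds. Then $\Gamma(t,x,u)\ge\frac{c_0}2|u-\phi^*(t,x)|^2$ for $u\in U$. If $u\in U$ and $\zeta\in\mathbb R^m$ satisfy $\langle\Gamma_u(t,x,u)+\zeta,v-u\rangle\ge0$ for all $v\in U$, then*

$$\Gamma(t,x,u)\le\frac{|\zeta|^2}{2c_0},\qquad|u-\phi^*(t,x)|\le\frac{|\zeta|}{c_0}.$$

*In particular, this applies to $u=\phi^*(s,y)$ with $\zeta=\Gamma_u(s,y,u)-\Gamma_u(t,x,u)$.*

**Proof.** The first claim is strong convexity at the minimizer. With $v=\phi^*(t,x)$, strong convexity at $u$ gives

$$0=\Gamma(t,x,v)\ge\Gamma(t,x,u)-|\zeta||v-u|+\frac{c_0}2|v-u|^2\ge\Gamma(t,x,u)-\frac{|\zeta|^2}{2c_0}.$$

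The two bounds together give the estimate of $|u-v|$. ∎

**Lemma 3.2.** *Suppose (A1)–(A3) hold. Then $V_t,V_x,V_{xx}\in\mathcal W_p$ for every $p<\infty$.*

**Proof.** By Lemma 3.1, $\phi^*$ is uniformly continuous, so Lemma 2.1 applies to $L^*$. For $z\in\mathbb R^n$, let $\Delta_z$ denote the increment from $x$ to $x+z$ at fixed $(t,u)$. Put $w^z=\Delta_zV$ and $\ell^z=|z|+|w^z_{xx}|$. At $u=\phi^*(t,x)$ we have

$$(\partial_t+L^*)w^z=\Gamma(t,x+z,u)-\mathcal R^z,$$

$$\mathcal R^z=\Delta_zb\cdot V_x(t,x+z)+\tfrac12\Delta_za:V_{xx}(t,x+z)+\Delta_zf.$$

Lemma 3.1 and (A1) give

$$0\le\Gamma(t,x+z,u)\le C(\ell^z)^2,\qquad|\mathcal R^z|\le C|z|,\qquad|\mathcal R^z+\mathcal R^{-z}|\le C|z|(\ell^z+\ell^{-z}).$$

Hence $\|w^z\|_{\mathcal W_p}\le C|z|+C\|\ell^z\|_\infty\|\ell^z\|_p$. Since $\|\ell^z\|_\infty\to0$ as $z\to0$, absorption gives $\|w^z\|_{\mathcal W_p}\le C|z|$ for small $z$. Using this with exponent $2p$, together with $h\in C_b^4$, we obtain

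$$\|w^z+w^{-z}\|_{\mathcal W_p}\le C|z|^2+C\|\ell^z+\ell^{-z}\|_{2p}^2\le C|z|^2.$$

Thus the first and second derivatives of $V$ in every spatial direction lie in $\mathcal W_p$. Polarization gives $V_{xx}\in\mathcal W_p$. Finally, (3.1) expresses $V_t$ as a Lipschitz function of $(t,x,V_x,V_{xx})$ on the relevant range. Therefore $|V_{tt}|\le C(1+|V_{tx}|+|V_{txx}|)$, and $V_t\in\mathcal W_p$. ∎

Set $\Lambda=1+|V_{tt}|+|V_{txx}|+|V_{xxxx}|$, so that $\|\Lambda\|_p<\infty$ for all $p<\infty$. By the embedding, $V_{tx}$ and $V_{xxx}$ are bounded and continuous, and $V_{xx}$ is $1/2$-Hölder in $t$. Lemma 3.1 then gives

$$|\phi^*(t,x)-\phi^*(s,y)|\le C(|t-s|^{1/2}+|x-y|).\tag{3.4}$$

Consequently $u_t^*=\phi^*(t,X_t^*)$ is well defined. By (3.3) it is optimal, and $J(u^*)=V(0,x_0)$.

Since $\Lambda$ is not known to be bounded, we measure local errors by averages. With $q=n+2$, put

$$M_ig(x)=\Big(\tau^{-1-n/2}\int_{t_i}^{t_{i+1}}\!\!\int_{\mathbb R^n}e^{-|x-y|/\sqrt\tau}|g(s,y)|^q\,dy\,ds\Big)^{1/q}.$$

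We write $Mg$ when $g$ does not depend on time. From now on, $p\ge4n+4$.

**Lemma 3.3.** *For fixed $c>0$, and with constants independent of $\delta>0$,*

$$M_ig(x)\le e^{|x-y|/\sqrt\tau}M_ig(y),\tag{3.5}$$

$$\frac1\tau\int_{t_i}^{t_{i+1}}\!\!\int\gamma_{c(s-t_i)}(y-x)|g(s,y)|\,dy\,ds\le CM_ig(x),\tag{3.6}$$

$$\sup_z\|(M_ig)_i\|_{L^p([t_k,T]\times B_\delta(z))}\le C\sup_z\|g\|_{L^p([t_k,T]\times B_\delta(z))},\tag{3.7}$$

$$\|M_ig\|_\infty\le C\tau^{-(n+2)/(2p)}\|g\|_p\le C\tau^{-1/4}\|g\|_p.\tag{3.8}$$

**Proof.** The triangle inequality gives (3.5). For (3.6), rescale to $\tau=1$ and use Hölder's inequality. With $q'=q/(q-1)$, the required integral is finite:

$$\int_0^1\!\!\int\gamma_{cs}(y)^{q'}e^{|y|q'/q}\,dy\,ds\le C\int_0^1s^{-n/(2n+2)}\,ds<\infty.$$

Jensen's inequality gives

$$M_ig(x)^p\le C\tau^{-1-n/2}\int_{t_i}^{t_{i+1}}\!\!\int e^{-|y|/\sqrt\tau}|g(s,x+y)|^p\,dy\,ds.$$

Integrating in $x$ and summing over $i$ proves (3.7). The bound $e^{-|y|/\sqrt\tau}\le e^{-|y|}$ proves (3.8). ∎

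### 3.2 Numerical approach for SOCPs

For fixed $(i,x,u)$, let $\xi_s=x+b(t_i,x,u)(s-t_i)+\sigma(t_i,x,u)(W_s-W_{t_i})$ and $\Delta W=W_{t_{i+1}}-W_{t_i}$. Define

$$K_i^ug(x)=\mathbb E[g(\xi_{t_{i+1}})],\qquad Z_i^ug(x)=\tau^{-1}\mathbb E[g(\xi_{t_{i+1}})\Delta W^\top].$$

**Scheme 3.4** (Hu and Jiang [7]). *Set $P_N^N=h_x$. Going backward in $i$, find for each $x$ the values $P_i^N(x)$, $Q_i^N(x)$ and $u=\phi_i^N(x)\in U$ such that*

$$\begin{aligned}
&Q_i^N(x)=Z_i^uP_{i+1}^N(x),\\
&P_i^N(x)=K_i^uP_{i+1}^N(x)+\tau H_x\big(t_i,x,P_i^N(x),Q_i^N(x),u\big),\\
&\big\langle H_u\big(t_i,x,P_i^N(x),Q_i^N(x),u\big),v-u\big\rangle\ge0\quad\text{for all }v\in U.
\end{aligned}\tag{3.9}$$

The exact counterparts are $P_i^*=V_x(t_i,\cdot)$ and $Q_i^*(x,u)=V_{xx}(t_i,x)\sigma(t_i,x,u)$. Under (A2), every Euler step contains the smoothing operator $S=G_{\lambda\tau I/2}$. We put $Dg=M(Sg)+M(\partial_xSg)$. Note that $D$ is subadditive and $Dg\le C\|Sg\|_{C_b^1}$.

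**Lemma 3.5.** *Suppose (A1)–(A3) hold. For bounded Borel $g$, pointwise in $(x,u)$,*

$$|K_i^ug|+|Z_i^ug|+|\partial_uZ_i^ug|+\frac{|\partial_uK_i^ug|}{\sqrt\tau}+\sqrt\tau\big(|\partial_xK_i^ug|+|\partial_xZ_i^ug|\big)\le C\,Dg.\tag{3.10}$$

*Moreover,*

$$|K_i^uP^*_{i+1}-P_i^*|\le C\tau,\qquad|Z_i^uP^*_{i+1}-Q_i^*|\le C\tau M_i\Lambda,\tag{3.11}$$

$$|K_i^uV(t_{i+1},\cdot)-V(t_i,\cdot)+\tau f(t_i,\cdot,u)-\tau\Gamma(t_i,\cdot,u)|\le C\tau^2M_i\Lambda.\tag{3.12}$$

**Proof.** Let $\nu(y)=\gamma_{\tau(a-\lambda I/2)}(y-x-\tau b)$, with coefficients evaluated at $(t_i,x,u)$. Gaussian convolution and integration by parts give

$$K_i^ug(x)=\int\nu\,Sg\,dy,\qquad Z_i^ug(x)=\Big(\int\nu\,\partial_ySg\,dy\Big)\sigma.\tag{3.13}$$

By (2.1), $\nu+|\partial_u\nu|+\sqrt\tau|\partial_x\nu|\le C\gamma_{C\tau}(y-x)$ and

$$\partial_u\nu=\tau\big(\tfrac12a_u:\partial_y^2\nu-b_u\cdot\partial_y\nu\big).\tag{3.14}$$

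Hölder's inequality gives $\gamma_{C\tau}*|g|\le CMg$. This proves (3.10), after one integration by parts in the case of $\partial_uK_i^ug$.

Let $\mathcal L$ be the space-time generator of $\xi$. Then $|\mathcal LV_x|\le C$ and $|\mathcal LV_{xx}|+|\mathcal L^2V|\le C\Lambda$. Also $Z_i^uP^*_{i+1}=(K_i^uV_{xx}(t_{i+1},\cdot))\sigma$. Itô's formula and (3.6) give (3.11). Two applications of Itô's formula show that the expression inside the absolute value in (3.12) equals $\mathbb E\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\mathcal L^2V(s,\xi_s)\,ds$, and (3.6) applies again. ∎

For a solution of (3.9), write

$$\zeta_i(x)=H_u\big(t_i,x,P_i^N(x),Q_i^N(x),\phi_i^N(x)\big)-\Gamma_u\big(t_i,x,\phi_i^N(x)\big).$$

Lemma 3.1 applies at $(t_i,x)$ with $u=\phi_i^N(x)$ and $\zeta=\zeta_i(x)$.

**Lemma 3.6.** *Suppose (A1)–(A3) hold and $\tau$ is below a threshold depending only on the problem. Let $P^N_{i+1}$ be bounded and Borel, with $\varepsilon_i:=D(P_{i+1}^N-P_{i+1}^*)\le\sqrt\tau$ on $\mathbb R^n$. Then (3.9) has exactly one solution for each $x$. This solution is bounded by $C$ and is $C$-Lipschitz in $x$. Moreover, $|\partial_uK_i^uP^N_{i+1}|\le C\tau$ and*

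$$|P_i^N-P_i^*|+|Q_i^N-Q_i^*(\cdot,\phi_i^*)|+|\zeta_i|+|\phi_i^N-\phi_i^*|\le C(\varepsilon_i+\tau M_i\Lambda).\tag{3.15}$$

**Proof.** For fixed $u$, the first two equations of (3.9) are linear. For small $\tau$ they have a unique solution $(\mathsf P(x,u),\mathsf Q(x,u))$. By (3.10), (3.11) and (3.8),

$$|\mathsf P-P_i^*|+|\mathsf Q-Q_i^*|\le C(\varepsilon_i+\tau M_i\Lambda)\le C\sqrt\tau.\tag{3.16}$$

The functions $P^*_{i+1}$ are uniformly bounded in $C_b^2$. Hence $K_i^uP^*_{i+1}$ and $Z_i^uP^*_{i+1}$ have bounded $x$-derivatives. Integration by parts with (3.14) gives

$$\partial_uK_i^uP^*_{i+1}=O(\tau),\qquad\partial_uZ_i^uP^*_{i+1}=V_{xx}(t_i,x)\sigma_u+O(\sqrt\tau).$$

Applying (3.10) to $P^N_{i+1}-P^*_{i+1}$, we deduce

$$|\partial_uK_i^uP^N_{i+1}|+|\partial_u\mathsf P|\le C\tau,\qquad|\partial_u(\mathsf Q-Q_i^*)|\le C\sqrt\tau,\qquad|\partial_x\mathsf P|+|\partial_x\mathsf Q|\le C.$$

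Let $F(x,u)=H_u(t_i,x,\mathsf P,\mathsf Q,u)$. By (3.2),

$$F-\Gamma_u=(\mathsf P-P_i^*)\cdot b_u+(\mathsf Q-Q_i^*):\sigma_u,$$

and the $u$-derivative of the right side is $O(\sqrt\tau)$. Thus $F$ is $C$-Lipschitz in $(x,u)$ and, for small $\tau$, strongly monotone in $u$ with constant $c_0/2$.

Let $\Pi_U$ be the projection onto $U$. For a fixed small $\rho>0$, the map $u\mapsto\Pi_U(u-\rho F(x,u))$ is a contraction, with a factor independent of $N$, $i$ and $x$. Its fixed point is the unique solution of the variational inequality, and it is $C$-Lipschitz in $x$. Estimate (3.15) follows from (3.16) and Lemma 3.1. ∎

## 4 Convergence analysis

We begin with a version of Lemma 2.2 at the grid times.

**Lemma 4.1.** *Suppose (A1)–(A2) hold. For the state $X$ of any admissible control,*

$$\tau\sum_{i=0}^{N-1}\mathbb E\big[M_ig(X_{t_i})^2\big]\le C\|g\|_p^2.$$

**Proof.** For $s\in[t_i,t_{i+1}]$, (3.5) and Jensen's inequality give

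$$\mathbb E\big[M_ig(X_s)^2\,\big|\,\mathcal F_{t_i}\big]\ge M_ig(X_{t_i})^2\,\mathbb E\big[e^{-2|X_s-X_{t_i}|/\sqrt\tau}\,\big|\,\mathcal F_{t_i}\big]\ge C^{-1}M_ig(X_{t_i})^2.$$

Integrate in $s$ and sum over $i$. Then apply Lemma 2.2 with exponent $p/2$, and (3.7). ∎

The main results are the next two theorems.

**Theorem 4.2.** *Let $U$ be compact and convex, and suppose (A1)–(A3) hold. For all sufficiently small $\tau$, the following statements hold.*

*(i) Scheme 3.4 has exactly one solution. The functions $P_i^N,Q_i^N,\phi_i^N$ are Lipschitz uniformly in $i$ and $N$. For every $\alpha<1$,*

$$\max_i\|P_i^N-V_x(t_i,\cdot)\|_\infty\le C\tau,\qquad\max_i\|\phi_i^N-\phi_i^*\|_\infty\le C_\alpha\tau^\alpha.$$

*(ii) The control $\hat u^N$ in (1.3) satisfies $0\le J(\hat u^N)-J(u^*)\le C\tau^2$.*

*(iii) The control $u^N$ in (1.3) satisfies $0\le J(u^N)-\inf_{u\in\mathcal U^N}J(u)\le C\tau^2$.*

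*(iv) As $\tau\to0$, we have $J(u^N)-J(u^*)=\kappa\tau+o(\tau)$, where*

$$\kappa=\frac14\,\mathbb E\int_0^T(a:\Gamma_{xx})(t,X_t^*,u_t^*)\,dt.\tag{4.1}$$

*Here $\Gamma_{xx}$ is taken at fixed $u$. If $\phi^*$ does not depend on $x$, then $\kappa=0$. Otherwise $\kappa>0$.*

**Theorem 4.3.** *Let $U$ be compact and convex, and suppose (A1) holds, but not necessarily (A2). Assume that (3.1) has a solution $V\in C_b^{1,2}$ with $V_x\in C_b^{2,4}$, and that (A3) holds. Then, for sufficiently small $\tau$, every Borel solution of Scheme 3.4 satisfies*

$$\max_i\|P_i^N-V_x(t_i,\cdot)\|_\infty\le C\tau,\qquad0\le J(u^N)-J(u^*)\le C\tau.\tag{4.2}$$

*Consider also the following fully discrete scheme. Replace $\Delta W/\sqrt\tau$ by a fixed symmetric, finitely valued random vector with identity covariance, such as a Gauss–Hermite rule. Impose (3.9) on a uniform spatial grid of mesh at most $\tau$, and extend $P_i^N$ and $\phi_i^N$ by multilinear interpolation. This scheme has a solution, and every solution satisfies (4.2).*

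In the degenerate case we claim existence only for the fully discrete scheme.

The proof of Theorem 4.2 has two parts. We first expand the cost of an arbitrary piecewise constant control, and then estimate the error of the recursion.

### 4.1 Discrete approximation

For $u\in\mathcal U^N$ with state $X$, write $u_i=u_{t_i}$. By Lemma 3.1,

$$\mathcal A(u):=\tau\sum_{i=0}^{N-1}\mathbb E\,\Gamma(t_i,X_{t_i},u_i)\ge\frac{c_0}2\,\tau\sum_{i=0}^{N-1}\mathbb E|u_i-\phi_i^*(X_{t_i})|^2.\tag{4.3}$$

**Theorem 4.4.** *Suppose (A1)–(A3) hold. There are numbers $\kappa_N\to\kappa$ such that, for every $u\in\mathcal U^N$,*

$$|J(u)-J(u^*)-\mathcal A(u)-\kappa_N\tau|\le C\tau\big(\tau+\sqrt{\mathcal A(u)}\big).\tag{4.4}$$

*The constant $\kappa$ has the sign stated in Theorem 4.2(iv).*

**Proof.** *Step 1: an exact identity.* By Lemma 3.2, $\Gamma(\cdot,\cdot,v)\in\mathcal W_p$ for each $v\in U$. Define $\Psi(\cdot,\cdot,v)=(\partial_t+L^v)\Gamma(\cdot,\cdot,v)$ by the product rule, using the fixed versions of the derivatives of $V$. By (A1), $\Psi(s,y,\cdot)$ and its Lipschitz constant are bounded by $C\Lambda(s,y)$.

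Put $\omega(s)=(t_{i+1}-s)/\tau$ on $[t_i,t_{i+1})$. Given $\mathcal F_{t_i}$, the state on this interval is a diffusion with constant control. Applying Itô's formula inside (3.3) therefore gives

$$J(u)-J(u^*)=\mathcal A(u)+\tau\,\mathbb E\int_0^T\omega(s)\Psi(s,X_s,u_s)\,ds.\tag{4.5}$$

Let $\Psi^*(s,y)=\Psi(s,y,\phi^*(s,y))$, and let $R$ solve

$$R_t+L^*R+\omega\Psi^*=0,\qquad R(T,\cdot)=0.$$

By Lemma 2.1, $\|R\|_{\mathcal W_p}\le C$ uniformly in $N$. Set

$$\Theta(s,y,v)=\omega(s)\big(\Psi(s,y,v)-\Psi^*(s,y)\big)+(L^v-L^*)R(s,y).$$

Itô's formula for $R(s,X_s)$ yields

$$\mathbb E\int_0^T\omega(s)\Psi(s,X_s,u_s)\,ds=R(0,x_0)+\mathbb E\int_0^T\Theta(s,X_s,u_s)\,ds.\tag{4.6}$$

Let $\Xi=\Lambda+|R_x|+|R_{xx}|$, so that $\|\Xi\|_p\le C$. The function $\Theta(s,y,\cdot)$ is $C\Xi(s,y)$-Lipschitz and vanishes at $\phi^*(s,y)$. By (3.4),

$$|\Theta(s,y,\phi_i^*(x))|\le C\Xi(s,y)\big(\sqrt{s-t_i}+|y-x|\big).\tag{4.7}$$

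*Step 2: dependence on the control.* Let $\pi^v$ be the transition density under the constant control $v$. Define

$$\chi_i(x,v)=\frac1\tau\int_{t_i}^{t_{i+1}}\!\!\int\pi^v(t_i,x;s,y)\,\Theta(s,y,v)\,dy\,ds,$$

$$\psi_i(x)=\frac1\tau\int_{t_i}^{t_{i+1}}\!\!\int\gamma_{(s-t_i)a^*(t_i,x)}(y-x)\,\Theta(s,y,\phi_i^*(x))\,dy\,ds.$$

The last expectation in (4.6) equals $\tau\sum_i\mathbb E\chi_i(X_{t_i},u_i)$. By Lemma 2.3 and (2.1), the two densities above differ by at most $C(\sqrt\tau+|v-\phi_i^*(x)|)\gamma_{C(s-t_i)}(y-x)$. Hence (4.7) and (3.6) give

$$|\chi_i(x,v)-\psi_i(x)|\le C\big(\tau+|v-\phi_i^*(x)|\big)M_i\Xi(x),\qquad|\psi_i(x)|\le C\sqrt\tau\,M_i\Xi(x).\tag{4.8}$$

We also have

$$|\psi_i(x)-\psi_i(x')|\le C|x-x'|\big(M_i\Xi(x)+M_i\Xi(x')\big).\tag{4.9}$$

For $|x-x'|\ge\sqrt\tau$, this follows from (4.8). For $|x-x'|<\sqrt\tau$, consider the integrand of $\psi_i$ as a function of $x$. By (2.1), (3.4) and (4.7), its local Lipschitz constant is at most $C\gamma_{C(s-t_i)}(y-x)\Xi(s,y)$. Integrating along the segment from $x$ to $x'$, and using (3.6) and (3.5), proves (4.9).

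Let $\tilde X$ be the state under the held control $\tilde u_i=\phi_i^*(\tilde X_{t_i})$. Since

$$|u_i-\tilde u_i|\le|u_i-\phi_i^*(X_{t_i})|+C|X_{t_i}-\tilde X_{t_i}|,$$

Itô's isometry, Gronwall's inequality and (4.3) give $\sup_t\mathbb E|X_t-\tilde X_t|^2\le C\mathcal A(u)$. Combining (4.3), (4.8), (4.9), the Cauchy–Schwarz inequality and Lemma 4.1, we find

$$\tau\sum_i\mathbb E\big|\chi_i(X_{t_i},u_i)-\psi_i(\tilde X_{t_i})\big|\le C\big(\tau+\sqrt{\mathcal A(u)}\big).$$

This proves (4.4) with $\kappa_N=R(0,x_0)+\tau\sum_i\mathbb E\psi_i(\tilde X_{t_i})$, which does not depend on $u$.

*Step 3: the limit.* By (4.8) and Lemma 4.1, $\kappa_N=R(0,x_0)+O(\sqrt\tau)$. Also

$$R(0,x_0)=\int_0^T\omega(s)\,\mathbb E\Psi^*(s,X_s^*)\,ds.$$

The function $s\mapsto\mathbb E\Psi^*(s,X_s^*)$ is integrable by Lemma 2.2, and $\omega\to1/2$ weakly-$*$ in $L^\infty(0,T)$. Therefore $\kappa_N\to\frac12\mathbb E\int_0^T\Psi^*(s,X_s^*)\,ds$.

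Sobolev functions are absolutely continuous on almost every line, and functions in $W^{1,p}_{\rm loc}(\mathbb R^n)$ with $p>n$ are differentiable almost everywhere. So at almost every $(t,x)$, the functions $V_t,V_x,V_{xx}$ are differentiable once in $t$ and twice in $x$, with derivatives equal to the weak ones. We may also assume that $\phi^*_x$ exists there.

At such a point, $\Gamma(\cdot,\cdot,\phi^*(t,x))$ attains its minimum $0$. Hence $\Gamma_t=0$ and $\Gamma_x=0$, so $\Psi^*=\frac12a:\Gamma_{xx}$ at $u=\phi^*(t,x)$. This proves $\kappa_N\to\kappa$. Furthermore, Lemma 3.1 gives

$$\tfrac12\langle\Gamma_{xx}z,z\rangle+o(|z|^2)=\Gamma(t,x+z,\phi^*(t,x))\ge\tfrac{c_0}2|\phi^*(t,x+z)-\phi^*(t,x)|^2.$$

If $\phi^*$ does not depend on $x$, the middle term vanishes and $\kappa=0$. In general, $\Gamma_{xx}\ge c_0(\phi_x^*)^\top\phi_x^*$, so

$$\kappa\ge\frac{c_0\lambda}4\,\mathbb E\int_0^T|\phi_x^*(t,X_t^*)|^2\,dt.$$

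If $\phi^*$ depends on $x$, then by (3.4) its gradient is nonzero on a set of positive measure. Since $X_t^*$ has a positive density, $\kappa>0$. ∎

### 4.2 Recursive approximation

Write $K_ig(x)=K_i^ug(x)|_{u=\phi_i^*(x)}$. For a sequence $e=(e_i)$, set

$$[e]_k=\max_{k\le i\le N}\|Se_i\|_{C_b^1}+\|\partial_x^2Se\|_{p,k}.$$

The next lemma is a discrete counterpart of Lemma 2.1.

**Lemma 4.5.** *Suppose (A1)–(A3) hold. Let $e_i,g_i$ be bounded Borel functions with $e_N=0$ and $e_i=K_ie_{i+1}+\tau g_i$ almost everywhere for $k\le i<N$. Then $[e]_k\le C\|g\|_{p,k}$.*

**Proof.** *Step 1: coefficients independent of $x$.* Replace $K_i$ by $G_{\tau A_i}$, where $\lambda I\le A_i\le CI$. Then

$$Se_i=\tau\sum_{j=i}^{N-1}G_{\Sigma_{ij}}g_j,\qquad\Sigma_{ij}=\frac{\lambda\tau}2I+\tau\sum_{l=i}^{j-1}A_l,\tag{4.10}$$

and $\Sigma_{ij}$ is comparable to $(t_{j+1}-t_i)I$. Let $p'=p/(p-1)$. By (2.1) and Hölder's inequality with the weight $e^{-|x-y|}$,

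$$\|Se_i\|_{C_b^1}\le C\Big(\tau\sum_{j\ge i}(t_{j+1}-t_i)^{-(\frac12+\frac n{2p})p'}\Big)^{1/p'}\|g\|_{p,i}\le C\|g\|_{p,i},\tag{4.11}$$

because $p>n+2$. We next show that

$$\|\partial_x^2Se\|_{L^p([t_k,T]\times\mathbb R^n)}\le C\|g\|_{L^p([t_k,T]\times\mathbb R^n)}.\tag{4.12}$$

Regard $A$ and $g$ as step functions of time, and put

$$w(t)=\int_t^TG_{\Sigma(t,s)}g(s)\,ds,\qquad\Sigma(t,s)=\frac{\lambda\tau}2I+\int_t^sA.$$

Then $w_t+\frac12A:w_{xx}+Sg=0$ and $w(T)=0$. Lemma 2.1 bounds $\|w_{xx}\|_{L^p}$ by the right side of (4.12), with a constant independent of $N$.

Let $t\in[t_i,t_{i+1})$ and $s\in[t_j,t_{j+1})$ with $j>i$. The matrices $\Sigma(t,s)$ and $\Sigma_{ij}$ are comparable and differ by $O(\tau)$. By (2.1),

$$\|\partial^2\gamma_{\Sigma(t,s)}-\partial^2\gamma_{\Sigma_{ij}}\|_{L^1}\le C\tau^{-1}(j-i+1)^{-2}.$$

For $j=i$, each of the two kernels has $L^1$ norm at most $C/\tau$. Thus

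$$\|w_{xx}(t)-\partial_x^2Se_i\|_{L^p(\mathbb R^n)}\le C\sum_{j\ge i}(j-i+1)^{-2}\|g_j\|_{L^p(\mathbb R^n)}.$$

Young's inequality for sequences proves (4.12).

*Step 2: freezing the coefficients.* Return to the operators $K_i$. Fix $z\in\mathbb R^n$, take $A_i=a^*(t_i,z)$, and write $e_i=G_{\tau A_i}e_{i+1}+\tau\tilde g_i$. In (3.13), interpolate the drift and covariance linearly between $(0,A_i)$ and $(b^*,a^*)(t_i,x)$. By (2.1) and (3.4),

$$|\tilde g_i(x)|\le|g_i(x)|+C\|Se_{i+1}\|_{C_b^1}+C\min(|x-z|,1)\,M(\partial_x^2Se_{i+1})(x).\tag{4.13}$$

In particular, $\|\tilde g\|_{p,i}\le\|g\|_{p,i}+C[e]_{i+1}$. For $0<\delta\le1/2$, define the finite quantities

$$\mathcal N=\sup_z\|\partial_x^2Se\|_{L^p([t_k,T]\times B_\delta(z))},\qquad\mathcal E=\|g\|_{p,k}+\Big(\tau\sum_{i>k}[e]_i^p\Big)^{1/p}.$$

Use (4.10) with $\tilde g$, and split $\tilde g$ into its parts inside and outside $B_{2\delta}(z)$.

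The ball $B_{2\delta}(z)$ is covered by a number of $\delta$-balls that depends only on $n$. By (4.12), (4.13) and (3.7), the inner part contributes at most $C\mathcal E+C\delta\mathcal N$ to the norm defining $\mathcal N$. Here $C$ is independent of $\delta$.

For $x\in B_\delta(z)$ and $y\notin B_{2\delta}(z)$, we have $|\partial^2\gamma_{\Sigma_{ij}}(x-y)|\le C_\delta e^{-|y-z|}$. The outer part therefore contributes at most $C_\delta\|\tilde g\|_{p,i}$ to $|\partial_x^2Se_i(x)|$, and at most $C_\delta\mathcal E$ to the norm.

Hence $\mathcal N\le C\delta\mathcal N+C_\delta\mathcal E$. Fixing $\delta$ small gives $\|\partial_x^2Se\|_{p,k}\le C\mathcal E$. Then (4.13) gives $\|\tilde g\|_{p,k}\le C\mathcal E$, and (4.11) yields

$$[e]_k^p\le C\|g\|_{p,k}^p+C\tau\sum_{i>k}[e]_i^p.$$

The same inequality holds at every index larger than $k$. The discrete Gronwall inequality finishes the proof. ∎

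A direct comparison of $P_i^N$ with $P_i^*$ would require more derivatives of $V$ than Lemma 3.2 provides. We compare it instead with the gradient of the Euler cost of the feedback $\phi^*$. Define

$$w_N=h,\qquad w_i(x)=K_iw_{i+1}(x)+\tau f(t_i,x,\phi_i^*(x)).$$

For each $N$, these functions are bounded and Lipschitz. Let $Y_i$ be a bounded Borel version of $\partial_xw_i$, with $Y_N=h_x$.

**Lemma 4.6.** *Suppose (A1)–(A3) hold. There is a function $\mu\ge\tau\Lambda$, with $\|\mu\|_p\le C_p\tau$ for every $p<\infty$, such that $\eta_i=M_i\mu$ satisfies*

$$D(Y_{i+1}-P^*_{i+1})\le2\eta_i,\qquad\|S(Y_{i+1}-P^*_{i+1})\|_\infty\le C\tau,\tag{4.14}$$

*and, almost everywhere,*

$$Y_i=K_iY_{i+1}+\tau H_x\big(t_i,\cdot,P_i^*,Q_i^*(\cdot,\phi_i^*),\phi_i^*\big)+O(\tau\eta_i).\tag{4.15}$$

**Proof.** Put $r_i=w_i-V(t_i,\cdot)$. Since $\Gamma$ vanishes at $\phi^*$, (3.12) gives $r_i=K_ir_{i+1}+O(\tau^2M_i\Lambda)$, with $r_N=0$. By Lemma 4.5 and (3.7), $[r]_0\le C\tau$. For $s\in[t_i,t_{i+1})$, set

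$$\mu(s,y)=|\partial_xSr_{i+1}(y)|+|\partial_x^2Sr_{i+1}(y)|+\tau\Lambda(s,y).$$

The bound on $\mu$ and (4.14) follow, because $Y_{i+1}-P^*_{i+1}=\partial_xr_{i+1}$.

The function $\Phi(x,u)=K_i^uw_{i+1}(x)+\tau f(t_i,x,u)$ is $C^1$ by (3.13). Since $w_{i+1}$ is Lipschitz and $\xi_{t_{i+1}}$ has a density, we may differentiate under the expectation:

$$\begin{aligned}
\Phi_x&=K_i^uY_{i+1}+\tau H_x(t_i,x,K_i^uY_{i+1},Z_i^uY_{i+1},u),\\
\Phi_u&=\tau H_u(t_i,x,K_i^uY_{i+1},Z_i^uY_{i+1},u).
\end{aligned}$$

By (3.10), (3.11) and (4.14),

$$|K_i^uY_{i+1}-P_i^*|+|Z_i^uY_{i+1}-Q_i^*|\le C\eta_i.$$

In particular, $\Phi_u=\tau\Gamma_u+O(\tau\eta_i)$.

Let $x$ be a point where $\phi_i^*$ is differentiable. The function $y\mapsto\Gamma(t_i,x,\phi_i^*(y))$ is minimal at $y=x$, so

$$(\partial_x\phi_i^*)^\top\Gamma_u(t_i,x,\phi_i^*(x))=0,$$

even when the constraint is active. A relation of this type is also used in the proof of [7, Theorem 3.1]. The chain rule $\partial_xw_i=\Phi_x+(\partial_x\phi_i^*)^\top\Phi_u$ and (3.4) now give (4.15). ∎

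**Theorem 4.7.** *Suppose (A1)–(A3) hold and $\tau$ is sufficiently small. Then Theorem 4.2(i) holds, and $|\zeta_i(x)|\le C\eta_i(x)$ for all $i$ and $x$.*

**Proof.** Fix $p=4n+4$. We verify the hypothesis $\varepsilon_i\le\sqrt\tau$ of Lemma 3.6 by backward induction, starting from $\varepsilon_{N-1}=0$.

Suppose it holds for $k\le i<N$. The scheme is then uniquely solvable down to level $k$. Put $e_i=P_i^N-Y_i$. By (4.14), whenever $e_{i+1}$ is defined,

$$\varepsilon_i\le C[e]_{i+1}+2\eta_i.\tag{4.16}$$

Lemma 3.6 gives

$$\big|K_i^{\phi_i^N(x)}P^N_{i+1}(x)-K_iP^N_{i+1}(x)\big|\le C\tau|\phi_i^N(x)-\phi_i^*(x)|.$$

Subtract (4.15) from the second equation of (3.9), and use (3.15) and (4.16). Almost everywhere, we obtain

$$e_i=K_ie_{i+1}+\tau g_i,\qquad|g_i|\le C([e]_{i+1}+\eta_i),\qquad k\le i<N.$$

By (3.7), $\|\eta\|_p\le C\tau$. Applying Lemma 4.5 to each component gives

$$[e]_j^p\le C\tau^p+C\tau\sum_{i>j}[e]_i^p,\qquad k\le j<N.$$

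Hence $[e]_k\le C\tau$, with $C$ independent of $k$ and $N$. If $k\ge1$, then (4.16) and (3.8) give $\varepsilon_{k-1}\le C\tau^{3/4}$. This is at most $\sqrt\tau$ for small $\tau$, which closes the induction.

Existence, uniqueness and the Lipschitz bounds now follow from Lemma 3.6. Since $\tau\le C\eta_i$, (3.15) and (4.16) give $|\zeta_i|+|\phi_i^N-\phi_i^*|\le C\eta_i$ everywhere. Applying (3.8) to $\mu$ with a large exponent gives $\|\eta_i\|_\infty\le C_\alpha\tau^\alpha$. Finally, by (3.9), (3.11), (3.13) and (4.14),

$$\|P_i^N-P_i^*\|_\infty\le\|Se_{i+1}\|_\infty+\|S(Y_{i+1}-P^*_{i+1})\|_\infty+C\tau\le C\tau.\qquad∎$$

### 4.3 Proof of the main results

**Proof of Theorem 4.2.** Part (i) is contained in Theorem 4.7. In particular, both controls in (1.3) are well defined.

For (ii), let $t\in[t_i,t_{i+1})$ and $u=\phi_i^N(x)$. Lemma 3.1 applies at $(t,x)$ with

$$\zeta=\zeta_i(x)+\Gamma_u(t_i,x,u)-\Gamma_u(t,x,u).$$

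Since $V_{xx}(\cdot,x)$ is absolutely continuous for almost every $x$, we obtain, almost everywhere,

$$\Gamma(t,x,\phi_i^N(x))\le Cg_i(x)^2,\qquad g_i(x):=\eta_i(x)+\int_{t_i}^{t_{i+1}}\Lambda(s,x)\,ds.$$

Jensen's inequality and (3.7) give $\|g\|_p\le C\tau$. Now (3.3) and Lemma 2.2, with exponent $p/2$, prove (ii).

Next, Lemma 3.1, Theorem 4.7 and Lemma 4.1 give

$$\mathcal A(u^N)\le C\tau\sum_i\mathbb E\big[\eta_i(X^N_{t_i})^2\big]\le C\|\mu\|_p^2\le C\tau^2.$$

By Theorem 4.4, $J(u^N)-J(u^*)=\kappa_N\tau+O(\tau^2)$, which proves (iv). For every $u\in\mathcal U^N$, the same theorem gives

$$J(u)-J(u^*)\ge\kappa_N\tau+\mathcal A(u)-C\tau\sqrt{\mathcal A(u)}-C\tau^2\ge\kappa_N\tau-C\tau^2.$$

This proves (iii). ∎

**Proof of Theorem 4.3.** Here $\Gamma_u$ is Lipschitz in $(t,x)$. By Lemma 3.1, so is $\phi^*$, and $J(u^*)=V(0,x_0)$. We also have

$$\Gamma_x=(\partial_t+L^u)V_x+H_x(t,x,V_x,V_{xx}\sigma,u).$$

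This function is Lipschitz in $u$. It vanishes at $u=\phi^*(t,x)$, because $\Gamma(t,\cdot,\phi^*(t,x))$ is minimal at $x$.

Taylor's formula gives, uniformly in $u$,

$$K_i^uP^*_{i+1}=P_i^*+\tau(\partial_t+L^u)V_x(t_i,\cdot)+O(\tau^2),\qquad Z_i^uP^*_{i+1}=Q_i^*+O(\tau).$$

These expansions use only the symmetry, the covariance and the finite fourth moment of $\Delta W/\sqrt\tau$.

Any Borel solution is bounded for each fixed $N$, by backward induction. Put $e_i=P_i^N-P_i^*$. Fix $x$, and let $u=\phi_i^N(x)$ and $\mathsf z=Z_i^ue_{i+1}(x)$. By (3.2) and Lemma 3.1,

$$|\zeta_i(x)|+|\Gamma_x(t_i,x,u)|\le C(|e_i(x)|+|\mathsf z|+\tau).\tag{4.17}$$

The second equation of (3.9) becomes

$$e_i(x)=K_i^ue_{i+1}(x)+\tau\Gamma_x(t_i,x,u)+O\big(\tau(|e_i(x)|+|\mathsf z|+\tau)\big).$$

The constant $1$ and the components of $\Delta W/\sqrt\tau$ are orthonormal. As is usual for backward equations, and as in [7], Bessel's inequality gives

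$$|K_i^ue_{i+1}(x)|^2+\tau|\mathsf z|^2\le\|e_{i+1}\|_\infty^2.\tag{4.18}$$

By (4.17), (4.18) and the Cauchy–Schwarz inequality,

$$(1-C\tau)|e_i(x)|\le|K_i^ue_{i+1}(x)|+C\tau|\mathsf z|+C\tau^2\le\sqrt{1+C^2\tau}\,\|e_{i+1}\|_\infty+C\tau^2.\tag{4.19}$$

Since $e_N=0$, it follows that $\|e_i\|_\infty\le C\tau$. Then (4.17) and (4.18) give $|\zeta_i|\le C\sqrt\tau$. Applying Lemma 3.1 at $(s,y)$, we get

$$\Gamma(s,y,\phi_i^N(x))\le C(\tau+|y-x|^2),\qquad s\in[t_i,t_{i+1}].\tag{4.20}$$

Since $\mathbb E|X_s^N-X^N_{t_i}|^2\le C\tau$, identity (3.3) proves (4.2).

In the fully discrete scheme, $P^N_{i+1}$ is bounded and continuous. At each node $x$, define $F(x,\cdot)$ as in Lemma 3.6. The map $u\mapsto\Pi_U(u-F(x,u))$ is continuous on $U$, so Brouwer's theorem gives a solution. For any solution, (4.19) holds at the nodes. Multilinear interpolation takes convex combinations and reproduces $P_i^*$ up to $O(\tau^2)$. Hence again $\|e_i\|_\infty\le C\tau$, and (4.20) holds when $x$ is a node. Convexity of $\Gamma$ in $u$ extends (4.20) to every $x$, and (4.2) follows as before. ∎

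**Remark 4.8.** The discrete optimum $\bar u$ of [7] is taken over held $C_b^1$ feedbacks, a subclass of $\mathcal U^N$. Mollifying the Lipschitz maps $\phi_i^N$ shows that $\inf_{\mathcal U^N}J\le J(\bar u)\le J(u^N)$ whenever $\bar u$ exists. Under (A1)–(A3), Theorem 4.2(iii) therefore gives $|J(\bar u)-J(u^N)|\le C\tau^2$.

## 5 Examples

In both examples, $n=m=d=1$, $T=1$ and $U=[0,1]$. The first shows that the second-order estimates are sharp. The second has a controlled diffusion and an active constraint.

**Example 5.1.** Let $b=u$, $\sigma=1$, $f=\frac12(u-t)^2$ and $h=0$. Then (A1)–(A3) hold, $V=0$ and $\phi^*(t,x)=t$. The scheme gives $P_i^N=Q_i^N=0$ and $\phi_i^N=t_i$, while the best constant on $[t_i,t_{i+1})$ is $t_i+\tau/2$. Hence

$$J(\hat u^N)-J(u^*)=\frac{\tau^2}6,\qquad J(u^N)-\inf_{\mathcal U^N}J=\frac{\tau^2}6-\frac{\tau^2}{24}=\frac{\tau^2}8.$$

**Example 5.2.** Let $b=0$, $\sigma=\sqrt{2(1+u)}$, $f=u^2/2$ and $h(x)=\sin x$. Since $a$ is affine in $u$, conditions (A1)–(A3) hold with $c_0=1$. We have $\phi^*=\Pi_{[0,1]}(-V_{xx})$, so

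$$\phi^*(1,x)=(\sin x)^+,\qquad V_t(1,x)=\sin x+\tfrac12\big((\sin x)^+\big)^2.$$

Thus $\phi^*$ is not $C^1$ and $V\notin C_b^{2,4}$, and the convergence theorem of [7] does not apply. Theorem 4.2 applies with $\kappa>0$. Every control in $\mathcal U^N$ loses at least $\kappa\tau+o(\tau)$, the control $u^N$ attains this loss, and $\hat u^N$ loses only $O(\tau^2)$.

## 6 Conclusion

For a compact convex control set and under (A1)–(A3), the discrete recursive method is well posed for small time steps. Its feedback is optimal to second order, even with controlled diffusion and active constraints. The first-order term in the cost of $u^N$ is the price of holding the control, and no piecewise constant control on the same grid can reduce it. Without ellipticity, we proved first-order convergence for smooth value functions, with no regularity assumption on the numerical solution. We have not established second-order estimates in that case.

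## References

[1] D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, *Bull. Amer. Math. Soc.* 73 (1967), 890–896.

[2] F. Evangelopoulos-Ntemiris and M. Veraar, Discrete stochastic maximal regularity, arXiv:2505.22145, 2025.

[3] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[4] A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.

[5] Y. Fu, W. Zhao and T. Zhou, Highly accurate numerical schemes for stochastic optimal control via FBSDEs, *Numer. Math. Theory Methods Appl.* 13 (2020), 296–319.

[6] B. Gong, W. Liu, T. Tang, W. Zhao and T. Zhou, An efficient gradient projection method for stochastic optimal control problems, *SIAM J. Numer. Anal.* 55 (2017), 2982–3005.

[7] M. Hu and L. Jiang, An effective discrete recursive method for stochastic optimal control problems, arXiv:2007.06266, 2020.

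[8] E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, *Electron. Commun. Probab.* 24 (2019); arXiv:1901.01193.

[9] B. Kovács, B. Li and C. Lubich, A-stable time discretizations preserve maximal parabolic regularity, *SIAM J. Numer. Anal.* 54 (2016), 3600–3624.

[10] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[11] N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, 1987.

[12] N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electron. J. Probab.* 4 (1999), 1–19.

[13] N. V. Krylov, Parabolic and elliptic equations with VMO coefficients, *Comm. Partial Differential Equations* 32 (2007), 453–475.

[14] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

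[15] C. Reisinger, W. Stockinger, M. O. Tsianni and Y. Zhang, Convergence rates of time discretization in extended mean field control, arXiv:2509.00904, 2025.

[16] G. Strang, Accurate partial difference methods II. Non-linear problems, *Numer. Math.* 6 (1964), 37–46.

[17] T. Zhong and Y. Ouyang, The optimal cost of holding actions fixed in jump control, arXiv:2605.24878, 2026.
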